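# STABLE PITS AND OPTIMAL TRANSPORTATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models of open pit design replace the requirement that the walls should stand by a bound on their slopes. This replacement is what makes the optimal pit problem dual to a transportation problem. We determine when it is exact, for two classes of three-dimensional cohesionless ground of constant unit weight. An excavation is called stable if it admits an equilibrium stress within the strength of the ground. In horizontally layered Mohr–Coulomb ground with friction angles at most $45^\circ$, the local slope rule describes the stable excavations if and only if the friction angle never decreases with depth. In homogeneous ground whose strength is a convex cone symmetric about the vertical, some preorder describes them if and only if a plane wall at the limit slope can carry equal horizontal stresses. This fails for the Drucker–Prager, Matsuoka–Nakai and Lade–Duncan criteria, under which the union of two stable pits can collapse. In both classes, the same condition decides whether the transportation problem gives the best stable profit for every ore body.

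**Mathematics Subject Classification.** 49Q10, 49Q22, 74C05, 74L10.

**Keywords and phrases.** Optimal pit mine design, optimal transportation, limit analysis, slope stability.

## 1. INTRODUCTION

The designer of an open pit looks for the most profitable hole that will not cave in. Whether a hole caves in is a question of mechanics: the remaining ground must carry its own weight without exceeding its strength. In optimization models this question is replaced by a geometric rule. Each kind of rock is given the slope that a plane wall in it can sustain, and every shape respecting these slopes is accepted. Is such a shape really stable, whatever its benches, ridges and corners? May the slopes of different layers be chosen independently? If the rule is wrong, can a better set of precedence constraints repair it?

The theory of optimal pits depends on the answers. Ekeland and Queyranne [6] proved that, when the feasible pits are defined by a preorder, the optimal pit problem has a transportation problem as a strong dual. The preorder is part of their data. Mechanical stability, on the other hand, is a nonlocal condition on a tensor field, and there is no evident reason why it should come from a preorder.

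In this paper we start from the mechanics, and find when the rule is exact in two classes of cohesionless ground of constant unit weight. Stability is understood in the static sense of limit analysis.

The first class is Mohr–Coulomb ground whose friction angle depends on depth. For angles up to $45^\circ$, we show that the rule is exact if and only if the angle never decreases with depth. Any contrast between the layers within this range is allowed, and the pits need not be smooth, convex or symmetric.

The second class is homogeneous ground with a convex strength cone symmetric about the vertical, which includes isotropic and horizontally bedded materials. Here the rule is exact if and only if a plane wall at the limit slope can carry the same horizontal stress along the wall as across it. When this fails, no preorder describes the stable excavations. It fails for three of the standard criteria of geomechanics.

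The model is set up in Section 3. In Section 4 we show that stable excavations obey the slope rule. In Section 5 we examine a thin layer of ground behind a wall at the limit slope, and obtain the obstructions to the converse. Section 6 contains the main construction, an explicit stress field for an arbitrary pit in layered ground. Section 7 treats homogeneous ground. In Section 8 we collect the results in Theorem 8.1, which also says exactly when the transportation problem is a strong dual of the mechanical design problem.

## 2. RELATED WORK

The description of pits by a preorder is due to Matheron [12], and its duality theory in continuous space to Ekeland and Queyranne [6]. Slopes that vary with position appear in the block models of Khalokakaie *et al.* [10] and in the continuous model of Alvarez *et al.* [1]. A gradient constraint of the same kind underlies Prigozhin's model of sandpiles [14]. In these works the constraint is a postulate.

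On the mechanical side, the stress under a plane cohesionless slope was found by Rankine [15]. The use of surfaces of constant horizontal thrust as coordinates, which we extend to three dimensions in Lemma 6.1, also goes back to him. The static notion of stability, and the sliding mechanisms by which it is refuted, are those of limit analysis [5, 16].

Bouchaud, Cates and Claudin [3] observed that the equilibrium equations become a wave equation when the horizontal and vertical stresses are taken to be proportional. We use their observation in Proposition 7.1. Stress fields for wedges and conical heaps have been computed under this and other closure relations [2, 17]. The aim there is to predict the pressure under a given pile, whereas we need admissible stresses for all shapes.

The effect of curvature in plan view has mostly been studied for particular geometries. Farzaneh *et al.* [8], working with rigid block mechanisms, find unloaded convex slopes more stable than straight ones. In mining practice, convex "noses" are regarded as hazardous [9]. Proposition 5.3 below identifies a property of the material that forces a convex wall at the limit slope to fail. We know of no earlier necessary and sufficient condition for the validity of the slope rule in layered ground or for general strength criteria.

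## 3. THE MODEL

Points are written $x=(y,z)\in\mathbb R^2\times\mathbb R$, and $e=(0,0,1)$ points upwards. Before mining, the ground fills $\mathbb R^3_-=\{z\le0\}$, and its weight per unit volume is $1$. An *excavation* is a set $F\subset\mathbb R^3_-$ such that the remaining ground $\Omega=\mathbb R^3_-\setminus F$ is nonempty and is the closure of its interior. Caves and overhangs are allowed. For a continuous $h:\mathbb R^2\to(-\infty,0]$ we write
$$F_h:=\{(y,z): h(y)<z\le 0\}.$$

Stresses are symmetric matrices, with compression counted as positive. For $0<\varphi<\pi/2$, the *Mohr–Coulomb cone* $\mathcal C_\varphi$ consists of the matrices whose extreme eigenvalues satisfy
$$\lambda_{\max}-\lambda_{\min}\le(\lambda_{\max}+\lambda_{\min})\sin\varphi .$$
It is closed and convex, and its nonzero elements are positive definite. The strength of the ground at height $z$ is a cone $\mathcal K(z)$ of one of two types.

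**(L)** *Layered ground.* $\mathcal K(z)=\mathcal C_{\varphi(z)}$, where $0<\inf\varphi\le\sup\varphi<\pi/2$. The function $\varphi$ is continuous except for jumps at finitely many heights, the *interfaces*, where it takes the larger of its one-sided limits.

**(H)** *Homogeneous ground.* $\mathcal K(z)=\mathcal K$ is a closed convex cone with nonempty interior, whose nonzero elements are positive definite. It is invariant under rotations and reflections of the horizontal plane.

In both cases the set $\{(z,A):A\in\mathcal K(z)\}$ is closed, and the eigenvalues of its matrices of trace $1$ are bounded below by some $\lambda_0>0$.

**Definition 3.1.** An excavation is *stable* if there is a matrix-valued Radon measure $\sigma=A|\sigma|$, with $|\sigma|\geq0$ supported in $\Omega$ and $A(x)\in\mathcal K(z)$ of trace $1$, such that
$$\int\nabla v:d\sigma=\int_\Omega v\cdot e\,dx\qquad\text{for all }v\in C^1_c(\mathbb R^3;\mathbb R^3).\tag{3.1}$$

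Equation (3.1) says that $\operatorname{div}\sigma=-e$ in the ground and that its surface is free of traction. An unstable excavation cannot stand, whatever the deformation law of the material. The converse is the lower bound theorem of perfect plasticity with an associated flow rule; see [16]. Allowing measures strengthens the instability results. The stresses constructed in Propositions 6.2 and 7.1 are functions, bounded by a multiple of the depth.

The *limit slope* at height $z$ is
$$m(z):=\max\{A_{13}/A_{11}: A\in\mathcal K(z),\ A\neq0\}.\tag{3.2}$$
To see its meaning, note that the stress $(p\cdot y-z)A$ is in equilibrium under the plane $z=p\cdot y$ exactly when $A(-p,1)=e$. After a rotation taking $p$ to $(|p|,0)$, this gives $A_{13}=|p|A_{11}$. Hence
$$A\in\mathcal K(z),\quad A(-p,1)=e\quad\Longrightarrow\quad |p|\le m(z).\tag{3.3}$$

A *limit state* is a matrix $A\in\mathcal K(z)$ with $A(-m(z),0,1)=e$. The limit states form a compact convex set. To obtain one, average a maximizer in (3.2) with its reflection under $y_2\mapsto-y_2$, which makes $A_{12}=A_{23}=0$, and rescale. In case (H), averaging an interior point of $\mathcal K$ over the symmetry group gives a diagonal interior point, so $m>0$.

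**Lemma 3.2.** *Let $q,W>0$ and $p\in\mathbb R^2$. If some $A\in\mathcal C_\varphi$ has $A_{11}=q$, $A_{13}=q|p|$ and $A_{33}=W+q|p|^2$, then*
$$\big(\sec\varphi-\sqrt{W/q}\,\big)^2+|p|^2\le\tan^2\varphi .\tag{3.4}$$
*Conversely, (3.4) implies that $\mathcal C_\varphi$ contains*
$$\begin{pmatrix}qI&qp\\ qp^{T}&W+q|p|^2\end{pmatrix}.\tag{3.5}$$

*Proof.* For a positive definite $2\times2$ matrix, the Mohr–Coulomb inequality reads $\operatorname{tr}\le2\sec\varphi\sqrt{\det}$. The block with indices $1,3$ has trace $W+q(1+|p|^2)$ and determinant $qW$, so for this block the inequality is (3.4). The first claim follows by interlacing of eigenvalues. For the second, rotate so that $p=(|p|,0)$. The third eigenvalue $q$ is a diagonal entry of the block, so it lies between the other two. $\square$

It follows that in case (L)
$$m=\tan\varphi,\qquad\text{and every limit state has }A_{11}=\cos^2\varphi.\tag{3.6}$$

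The slope rule is the preorder on $\mathbb R^3_-$ given by
$$\Gamma(y,z):=\{(y',z'):|y'-y|\le\vartheta(z')-\vartheta(z)\},\qquad \vartheta(z):=-\int_z^0\frac{dz'}{m(z')}.$$
A *pit* is a measurable set $F$ with $\Gamma(F)=F$. An excavation is a pit if and only if it is of the form $F_h$ with $\vartheta\circ h$ $1$-Lipschitz. Equivalently, $h$ is Lipschitz and
$$|\nabla h|\le m(h)\quad\text{a.e.}$$
Every bounded pit contains such an $F_h$ and differs from it by a null set.

Let $E$ be a compact pit, the domain to be mined, and let $g:E\to\mathbb R$ be a continuous profit density. The problem we wish to solve is
$$\max\Big\{\int_Fg\,dx:\ F\subset E\text{ is a stable excavation}\Big\}.\tag{S}$$
The problem solved in [6] is
$$\max\Big\{\int_Fg\,dx:\ F\subset E\text{ is a pit}\Big\}.\tag{P}$$
Its dual, once the source and sink of [6] are eliminated, is
$$\min\Big\{\int_Eg^+dx-\pi(E\times E)\Big\},\tag{K}$$
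where $\pi\ge0$ is concentrated on $\{(x,x'):x'\in\Gamma(x)\}$ and has marginals at most $g^+dx$ and $g^-dx$. By [6, Thm. 7.3], both (P) and (K) have solutions, and $\max(\mathrm P)=\min(\mathrm K)$. (The case $g\le0$, excluded there, is trivial.)

## 4. STABLE EXCAVATIONS ARE PITS

In this section $\sigma$ denotes a stress as in Definition 3.1.

**Lemma 4.1.** *If the ball $B(x_0,r)$ does not meet $\Omega$ and $R\ge r$, then $|\sigma|(B(x_0,R))\le CR^4$, where $C$ depends only on $R/r$ and $\lambda_0$. Moreover, $|\sigma|$ gives no mass to horizontal planes.*

*Proof.* By translation and scaling, take $x_0=0$ and $R=1$. Let $v=-(4-|x|^2)_+^N\,x$, with $N\ge2$ and $2N\lambda_0r^2\ge5$. On $\Omega$,
$$A:\nabla v\ge(4-|x|^2)_+^{N-1}(2N\lambda_0r^2-4)\ge(4-|x|^2)_+^{N-1},$$
and (3.1) gives the bound.

Next take $v=\delta\,\psi((z-z_0)/\delta)\chi(y)e$, with $\psi,\chi\in C_c^1$ and $\psi'(0)=1$. Letting $\delta\to0$ gives $\int_{\{z=z_0\}}\chi A_{33}\,d|\sigma|=0$, and $A_{33}\ge\lambda_0$. $\square$

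By mollification, (3.1) therefore holds for compactly supported Lipschitz fields that are $C^1$ outside finitely many horizontal planes.

**Lemma 4.2.** *If each $F_{h_j}$ is stable and $h_j\to h$ locally uniformly, then $F_h$ is stable.*

*Proof.* Apply Lemma 4.1 to balls centered above the ground. The stresses are locally bounded as measures, so a subsequence converges weak-$*$. The limit is supported in $\{z\le h(y)\}$ and satisfies (3.1).

The strength condition passes to the limit because the cones are closed and convex. In case (L), use this on each open set $\{\varphi(z)<\alpha\}$, with $\alpha$ rational, where all the stresses take values in $\mathcal C_\alpha$. $\square$

**Proposition 4.3.** *Every stable excavation is a pit.*

*Proof.* Suppose that an open ball of radius $R$, disjoint from $\Omega$, touches $\Omega$ at $x_0=(y_0,z_0)$. Let $n$ be the unit vector from $x_0$ towards its center. We claim that $e\in\mathcal K(z_0)n$.

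The cone $\mathcal K(z_0)n$ is closed and convex. If it does not contain $e$, there is a vector $d$ with $d\cdot e<0\le d\cdot An$ for all $A\in\mathcal K(z_0)$. Adding to $d$ a small positive multiple of $n$, we get $d\cdot An>0$ for $A\ne0$. Put
$$f(x)=n\cdot(x-x_0)-|x-x_0|^2/R+\delta .$$
On $\Omega$ we have $f\le\delta-|x-x_0|^2/(2R)$. So $\Omega\cap\{f\geq0\}$ shrinks to $x_0$ as $\delta\to0$, and for small $\delta>0$ we have $d\cdot A(x)\nabla f\ge0$ there.

Take $v=(f_+)^2d$ in (3.1). The left side is non-negative. The right side is negative, since $\Omega$ has positive measure near $x_0$. This contradiction proves the claim. By (3.3), $n$ is a positive multiple of $(-p,1)$ with $|p|\le m(z_0)$.

We conclude by the flow invariance argument of [4]. Let $m'\ge\sup m$, let $d=(\eta,-m'|\eta|)$ with $\eta\in\mathbb R^2$, and let $x\in\Omega$. Wherever $D(t)=\operatorname{dist}(x+td,\Omega)$ is positive, its upper right derivative is at most $d\cdot n\le0$, with $n$ taken at a nearest point. Hence $D(t)=0$ for all $t\ge0$. Thus $\Omega$ is invariant under the convex cone generated by these vectors $d$, and $\Omega=\{z\le h(y)\}$ with $h$ Lipschitz.

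Near a boundary point $(y,h(y))$, the same argument applies for small $t$ with any $m'>m(h(y))$, because $m$ is upper semi-continuous. Hence $|\nabla h|\le m(h)$ a.e. $\square$

## 5. WALLS AT THE LIMIT SLOPE

Just behind a wall at the limit slope, the stress must be proportional to a limit state. The layer of ground along the wall has no friction to spare, so the horizontal thrust that it receives from above must be passed on below. The next lemma makes this precise.

**Lemma 5.1.** *Let $F_h$ be stable. Suppose that $k=\vartheta\circ h$ is smooth, with $|\nabla k|=1$, on an open set $U\subset\mathbb R^2$, and put $\nu=(\nabla k,0)$. There is a matrix-valued measure $\Sigma$ on $U$, with uniformly bounded mass on unit discs, such that:*

1. *Where $h(y)$ is not an interface, $\Sigma=m(h)^2A(y)\,dy$. Here $A(y)$ is a limit state at height $h(y)$, rotated about the vertical so that the first axis points along $\nu$.*
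2. *For every non-negative $a\in C_c^1(U)$, we have $\int\nabla(a\nu):d\Sigma\ge0$.*

*Proof.* Let $w=k(y)-\vartheta(z)$. Above $U$, the ground is $\{w\ge0\}$, and $\nabla w=\nu-e/m(z)$. Choose a smooth non-increasing $f$ which vanishes on $[1,\infty)$. Put $f_1(r)=\int_r^\infty f$, and normalize so that $\int_0^1f_1=1$.

Above a unit disc, the layer $\{0\le w\le\delta\}$ is covered by $O(\delta^{-2})$ balls of radius $O(\delta)$ centered at points $(y,h(y)+\delta)$. By Lemma 4.1, its $|\sigma|$-mass is $O(\delta^2)$. Along a sequence $\delta\to0$, the measures
$$\Sigma_\delta:=\delta^{-2}f(w/\delta)\,\sigma$$
therefore converge to a measure on the wall, which we identify with a measure $\Sigma$ on $U$. As in Lemma 4.2, it satisfies the strength condition.

Take $v=\delta^{-1}f_1(w/\delta)V$ in (3.1), with $V\in C_c^1$ supported above $U$ and away from the interfaces. The term containing $\nabla V$ is $O(\delta)$. In the limit,
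$$-\int V\cdot(d\Sigma\,\nabla w)=\int V(y,h(y))\cdot e\ m(h(y))\,dy .$$
Thus $\Sigma\,(e-m\nu)=m^2e\,dy$. A singular part of $\Sigma$ would have a positive definite density annihilating $e-m\nu$, so there is none. This proves (1).

Now take $v=\delta^{-2}f(w/\delta)\,a\nu$, cut off above the ground. This field is horizontal, so
$$\int\nabla(a\nu):d\Sigma_\delta=-\delta^{-3}\int a\,f'(w/\delta)\ \nu\cdot(d\sigma\,\nabla w).$$
By (3.2), $\nu\cdot A\nabla w\ge0$ for every $A\in\mathcal K(z)$. The right side is therefore non-negative, and (2) follows. $\square$

**Proposition 5.2.** *In case (L), if every pit $F_h$ is stable, then $\varphi$ never decreases with depth.*

*Proof.* Take $k=\min(y_1,0)$ and $U=\{y_1<0\}$. Let $z_1<z_2<0$ be heights that are not interfaces. Choose $a_1(y_1)$ which rises from $0$ to $1$ near $\vartheta(z_1)$, returns to $0$ near $\vartheta(z_2)$, and is locally constant elsewhere.

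Apply Lemma 5.1(2) to $a=a_1(y_1)a_2(y_2/L)/L$, where $a_2\ge0$ has integral $1$. The term containing $\partial_2a$ is $O(1/L)$. By (3.6), $\Sigma_{11}=\sin^2\varphi(h)\,dy$ on the support of $\partial_1a$. Letting $L\to\infty$,
$$\int a_1'(y_1)\sin^2\varphi\big(\vartheta^{-1}(y_1)\big)\,dy_1\ge0 .$$
Shrinking the two transitions gives $\varphi(z_1)\ge\varphi(z_2)$. $\square$

**Proposition 5.3.** *In case (H), let $\varepsilon=\pm1$. If $F_h$ is stable and $h=h(0)+\varepsilon m|y|$ for $|y|<1$, then some limit state satisfies $\varepsilon(A_{22}-A_{11})\ge0$.*

*Proof.* Apply Lemma 5.1 on $\{0<|y|<1\}$, where $\nu$ is $\varepsilon$ times the radial unit vector. Let $b_1$ and $b_2$ be the averages, over the circle $|y|=r$, of the radial and tangential diagonal entries of $A(y)$. For radial $a$, part (2) reads
$$\varepsilon\int(ra'b_1+ab_2)\,dr\ge0.$$
With $a=\chi(\log r)/r$, this becomes
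$$\int\big(\varepsilon\chi'b_1+\chi\,\varepsilon(b_2-b_1)\big)\,d(\log r)\ge0 .$$
If the conclusion failed, compactness of the set of limit states would give $\varepsilon(b_2-b_1)\le-c<0$, with $b_1$ bounded. A function $\chi\ge0$ equal to $1$ on a long interval, with $\int|\chi'|=2$, then gives a contradiction. $\square$

## 6. STRESSES IN LAYERED GROUND

We now prove the converse of Proposition 5.2 for angles up to $45^\circ$. The stress is built from a foliation of the ground by surfaces $z=H(y,t)$. Gradients and Laplacians of $H$ are taken in $y$.

**Lemma 6.1.** *Let $H$ be smooth on $\mathbb R^2\times[0,\infty)$, with $H(\cdot,0)=h$ and $\sup H_t<0$. Put*
$$p=\nabla H,\qquad q=-\frac{t}{H_t},\qquad W=\int_0^t\big(-H_t+t'\Delta H\big)(y,t')\,dt'.\tag{6.1}$$
*Let $\sigma$ be the matrix (3.5) at the point $(y,H(y,t))$, and zero above the graph of $h$. Then $\sigma$ satisfies (3.1).*

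*Proof.* Regard $\Psi=t^2/2$ as a function of $(y,z)$. Then $\Psi_z=-q$ and $\nabla_y\Psi=qp$. This gives the horizontal equations $\nabla_yq+\partial_z(qp)=0$.

In the coordinates $(y,t)$, the divergence of a vector field $(X,X_3)$ is
$$H_t^{-1}\big(\operatorname{div}_y(H_tX)+\partial_t(X_3-p\cdot X)\big).$$
For the last row of $\sigma$, this equals $(-t\Delta H+W_t)/H_t=-1$. Finally, $\sigma$ vanishes at $t=0$, so there is no boundary term. $\square$

We shall define $H$ by averaging. Let $\xi\in\mathbb R^2$ be the horizontal projection of a uniformly distributed point of the unit sphere, and put $M_tf(y)=\mathbb E f(y+t\xi)$. Then
$$\mathbb E\xi=0,\qquad\mathbb E|\xi|^2=\tfrac23,\qquad\mathbb P(|\xi|\le r)=1-\sqrt{1-r^2}\quad(0\le r\le1).$$
Poisson's formula for the wave equation [7, Sect. 2.4] says that, for smooth $f$,
$$t\,\Delta M_tf=\partial_t^2(tM_tf).\tag{6.2}$$
For any bounded random vector $X\in\mathbb R^2$, the Cauchy–Schwarz inequality applied to $\xi$ and $X-\mathbb EX$ gives
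$$|\mathbb EX|^2+\tfrac32\big(\mathbb E\,\xi\cdot X\big)^2\le\mathbb E|X|^2 .\tag{6.3}$$

**Proposition 6.2.** *Let $\mathcal K(z)=\mathcal C_{\varphi(z)}$, where $0<\varphi\le\pi/4$ and $\varphi$ never decreases with depth. Then every pit $F_h$ is stable.*

*Proof.* Put $k=\vartheta\circ h$ and $\zeta=\vartheta^{-1}$, so that $h=\zeta(k)$ and $|\nabla k|\le1$.

We may assume that $m$ and $k$ are smooth. Indeed, extend $m$ by $m(0)$ for $z>0$, and let $m_j(z)$ be a smooth average of $m$ over $(z,z+1/j)$. Then $m_j\le m$, and $m_j$ is monotone. Let $\zeta_j$ correspond to $m_j$, and let $k_j$ be mollifications of $k$. The surfaces $\zeta_j(k_j)$ converge locally uniformly to $h$. If they are stable in the weaker ground $m_j$, they are stable in the given ground, and Lemma 4.2 applies.

*Step 1: the foliation.* Define functions of one variable by
$$\mu=\zeta'=m\circ\zeta,\qquad b=\sqrt{1+\mu^2},\qquad S'=b/\sqrt2,\qquad R=S-\zeta .$$
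Both $\mu$ and $b$ are non-increasing. Since $\mu\le1$, we have $R'=b/\sqrt2-\mu\ge0$. Set
$$u=M_tk,\qquad\tau=u-\sqrt2\,t,\qquad H=S(\tau)-M_t[R(k)].\tag{6.4}$$
At $t=0$ this gives $H=\zeta(k)=h$. By (6.3),
$$|\nabla u|^2+\tfrac32u_t^2\le1,\tag{6.5}$$
so $\tau$ decreases with $t$. Since $k$ is $1$-Lipschitz,
$$u(y,t)-k(y')\le\mathbb E|y+t\xi-y'|\le\big(|y-y'|^2+\tfrac23t^2\big)^{1/2}.$$
Therefore
$$k(y')\ge\tau(y,t)\qquad\text{whenever }|y'-y|\le2t/\sqrt3 .\tag{6.6}$$
In particular $M_t[R(k)]\ge R(\tau)$. Hence $H\le\zeta(\tau)$, and so $m(H)\ge\mu(\tau)$.

Fix $y$ and $t>0$, and write $\mu_*=\mu(\tau)$ and $\beta=b(\tau)$. We shall check that $H_t$ is uniformly negative, that $W>0$, and that
$$\big(\beta-\sqrt{W/q}\,\big)^2+|p|^2\le\mu_*^2.\tag{6.7}$$
By Lemma 3.2, the stress then lies in the Mohr–Coulomb cone of angle $\arctan\mu_*$, which is contained in $\mathcal K(H)$. With Lemma 6.1, this will prove the proposition.

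*Step 2: the slope of the leaves.* Evaluate $k$ and $\nabla k$ at $y+t\xi$, and put
$$d=\beta-b(k),\qquad X=\big(\mu(k)+d/\sqrt2\big)\nabla k,\qquad Y=\mathbb E\,\xi\cdot X .$$
By (6.6), $d\ge0$. Differentiating (6.4) gives
$$p=\mathbb EX,\qquad -H_t=\beta-Y .\tag{6.8}$$

The function $b\mapsto\sqrt{b^2-1}$ has derivative at least $\sqrt2$ on $(1,\sqrt2]$. Hence $\mu(k)\le\mu_*-\sqrt2\,d$, and since $\sqrt2\mu_*\le\beta$, we get $\sqrt2\,\mu(k)\le\beta-2d$. It follows that
$$|X|^2\le(\beta-d)^2-1+(\beta-2d)d+\tfrac12d^2\le\mu_*^2-\beta d .$$
By (6.3), we may define $N\ge0$ by
$$N^2:=\mu_*^2-|p|^2\ \ge\ \beta\,\mathbb Ed+\tfrac32Y^2 .\tag{6.9}$$
As $N^2\le\beta^2/2$, this gives $|Y|\le\beta/\sqrt3$. So $-H_t\ge1-1/\sqrt3$, as Lemma 6.1 requires.

*Step 3: the vertical stress.* The expression for $W$ in (6.1) is linear in $H$. By (6.2), the term $-M_t[R(k)]$ contributes $-t\,\partial_tM_t[R(k)]$.

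For the other term, let $B(t')=b(\tau(y,t'))$. This function is non-decreasing, and $B(t)=\beta$. Using $t\Delta u=tu_{tt}+2u_t$, we have at every time $t$
$$-\partial_tS(\tau)+t\Delta S(\tau)=\frac{B}{\sqrt2}\,\partial_t\big[t(\sqrt2+u_t)\big]-\frac{tB'\,|\nabla u|^2}{2-\sqrt2\,u_t}.$$
Integrating by parts and adding the two contributions, we find
$$\frac Wt=\beta+Y-J,\qquad J:=\frac1t\int_0^t\frac{2-u_t^2+|\nabla u|^2}{2-\sqrt2\,u_t}\;t'B'(t')\,dt',\tag{6.10}$$
where $u$ is evaluated at $(y,t')$ under the integral. By (6.5), the fraction is positive and at most
$$\max_{a<\sqrt2}\frac{3-\frac52a^2}{2-\sqrt2\,a}=5-\sqrt{10}<1.84 .$$

*Step 4: comparison of $J$ and $\mathbb Ed$.* The term $J$ is a loss of vertical stress caused by the weaker layers. The same layers create the margin $\beta\,\mathbb Ed$ in (6.9). To compare the two, let $\lambda$ be the positive measure $\beta^{-1}dB(\theta t)$ on $0\le\theta\le1$. Its mass is at most $1-1/\beta<0.293$. Put
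$$j=J/\beta,\qquad D=\mathbb Ed/\beta .$$
Step 3 gives $0\le j\le1.84\int\theta\,d\lambda$.

Apply (6.6) at time $\theta t$, with $\theta=\frac{\sqrt3}2|\xi|$ and $y'=y+t\xi$. It gives $b(k)\le B(\theta t)$, that is, $d/\beta\ge\lambda([\theta,1])$. Taking expectations,
$$D\ge\int\Pi\,d\lambda,\qquad\Pi(\theta):=1-\sqrt{\big(1-\tfrac43\theta^2\big)_+}\,.$$
On $[0,1]$ we have $\Pi\ge\frac23\theta^2$. We also have $\Pi\ge2\theta-1$, because
$$4(1-\theta)^2-\big(1-\tfrac43\theta^2\big)=\tfrac13(4\theta-3)^2 .$$
The first bound and the Cauchy–Schwarz inequality give $j^2\le1.84^2\cdot0.293\cdot\frac32D$. The second gives $\int\theta\,d\lambda\le(D+0.293)/2$. Hence
$$j^2\le\tfrac32D\qquad\text{and}\qquad j\le0.92\,D+0.27 .\tag{6.11}$$

*Step 5: the strength condition.* By (6.8) and (6.10),
$$W/q=(\beta+Y-J)(\beta-Y)=\beta^2-Y^2-J(\beta-Y)\le\beta^2 .$$
Since $N<\beta$, both $W>0$ and (6.7) will follow from $W/q\ge(\beta-N)^2$. With $n=N/\beta$ and $\eta=|Y|/\beta$, it is enough to prove
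$$n^2+\eta^2+j(1+\eta)\le2n .\tag{6.12}$$
From (6.9) we know that $D+\frac32\eta^2\le n^2\le\frac12$.

Suppose first that $n\le\frac13$. The first inequality in (6.11) gives $j\le1.23\,n$ and
$$j\eta\le\tfrac13j^2+\tfrac34\eta^2\le\tfrac12n^2.$$
Also $\eta^2\le\frac23n^2$. The left side of (6.12) is then at most $1.23\,n+\frac{13}6n^2\le2n$.

Suppose now that $\frac13\le n\le1/\sqrt2$. Put $c=0.92\,n^2+0.27\le0.73$. The second inequality in (6.11) gives $j\le c-1.38\,\eta^2$. The left side of (6.12) is thus at most
$$n^2+c+\big(0.73\,\eta-0.38\,\eta^2-1.38\,\eta^3\big).$$
The tangent bounds $\eta^2\ge\frac23\eta-\frac19$ and $\eta^3\ge\frac13\eta-\frac2{27}$, together with $\eta\le1/\sqrt3$, show that the bracket is less than $0.16$. It remains to see that $1.92\,n^2+0.43\le2n$. This holds at $n=\frac13$ and at $n=1/\sqrt2$, and between them by convexity. $\square$

## 7. HOMOGENEOUS GROUND

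Throughout this section we are in case (H). For a positive definite $2\times2$ matrix $B$ and $p\in\mathbb R^2$, put
$$A_B(p):=\begin{pmatrix}B&Bp\\(Bp)^T&1\end{pmatrix}.$$

**Proposition 7.1.** *Let $C\subset\mathbb R^2$ be compact and convex, with $A_B(C)\subset\mathcal K$. If $h\le0$ is Lipschitz and $\nabla h\in C$ a.e., then $F_h$ is stable.*

*Proof.* With $\xi$ as in Section 6, put
$$\Phi(y,z)=\int_0^\infty t\ \mathbb E\,\mathbf 1_\Omega\big(y+tB^{1/2}\xi,\ z+t\big)\,dt .$$
This is the convolution of $\mathbf 1_\Omega$ with a fundamental solution of the wave operator, so that, in the sense of distributions,
$$\Phi_{zz}-\operatorname{div}_y(B\nabla_y\Phi)=\mathbf 1_\Omega.$$

Positive definiteness of $A_B(p)$ gives $p\cdot Bp<1$ on $C$. Therefore $z+t-h(y+tB^{1/2}\xi)$ increases with $t$ at a uniformly positive rate. Let $\ell$ be the positive part of its zero. Then $\ell$ is Lipschitz in $(y,z)$, uniformly in $\xi$, and $\Phi=\frac12\mathbb E\ell^2$. So $\Phi$ is locally Lipschitz and vanishes outside $\Omega$.

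The function $\mathbf 1_\Omega$ is non-increasing in every direction $(\eta,s)$ with $s\ge\max_{p\in C}p\cdot\eta$. Since the kernel is non-negative, so is $\Phi$. With $\rho=-\Phi_z$, this means that $\rho\ge0$ and $\nabla_y\Phi\in\rho C$ a.e. Hence
$$\sigma=\begin{pmatrix}\rho B&B\nabla_y\Phi\\(B\nabla_y\Phi)^T&\rho\end{pmatrix}$$
takes its values in $\mathcal K$. Its first two rows have zero divergence, and the last has divergence $-\mathbf 1_\Omega$. $\square$

**Corollary 7.2.** *Let*
$$m_0:=\max\{A_{13}/A_{11}:A\in\mathcal K,\ A\ne0,\ A_{11}=A_{22}\}.$$
*Then $F_h$ is stable whenever $h$ is $m_0$-Lipschitz. In particular, if some limit state has $A_{11}=A_{22}$, then every pit $F_h$ is stable.*

*Proof.* After averaging with its reflection and rescaling, a maximizer has the form $A_{bI}(m_0,0)$. By rotation invariance and convexity, $A_{bI}(p)\in\mathcal K$ for $|p|\le m_0$. If a limit state has $A_{11}=A_{22}$, then $m_0=m$. $\square$

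**Proposition 7.3.** *If the union of two bounded stable excavations is always stable, then some limit state has $A_{22}\le A_{11}$. If their intersection is always stable, then some limit state has $A_{22}\ge A_{11}$.*

*Proof.* We first show that long trenches are stable. Take a limit state with $A_{12}=A_{23}=0$, and move it slightly towards a diagonal interior point of $\mathcal K$. After rescaling, we obtain an interior point $A_B(m',0)$, with $B$ diagonal and $m'$ as close to $m$ as we wish. By reflection and convexity, $A_B(-m',0)$ and $A_B(0,0)$ are interior too. Hence $A_B(0,\pm\eta)\in\mathcal K$ for some $\eta\in(0,1]$.

By Proposition 7.1 and rotation invariance, for every unit vector $\nu\in\mathbb R^2$ and every $L>0$, the function
$$h_\nu(y)=\min\Big\{0,\ \max\big\{m'|y\cdot\nu-1|-2m,\ \ \eta|y\cdot\nu^\perp|-L\big\}\Big\}$$
defines a bounded stable excavation.

Unions correspond to minima of these functions, and intersections to maxima. Take the minimum over a finite set of directions $\nu$. Let this set become dense in the circle, while $m'\to m$ and $L\to\infty$. The functions converge locally uniformly, and for $|y|<1$ the limit is the heap $-m-m|y|$. If unions preserve stability, the limit is stable by Lemma 4.2, and Proposition 5.3 applies with $\varepsilon=-1$.

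With maxima, the limit for $|y|<1$ is the crater $-m+m|y|$, and Proposition 5.3 applies with $\varepsilon=1$. $\square$

Suppose now that $\mathcal K$ is isotropic, and let $\varphi$ be the least angle with $\mathcal K\subset\mathcal C_\varphi$. Write $s=\sin\varphi$ and $c=\cos\varphi$. Some element of $\mathcal K$ has extreme eigenvalues $1\pm s$, and it can be rotated so that its block with indices $1,3$ is
$$\begin{pmatrix}c^2&cs\\cs&1+s^2\end{pmatrix}.$$
By Lemma 3.2, $m=\tan\varphi$, and every limit state has this block. So a limit state with $A_{22}=r$ exists if and only if $\operatorname{diag}(1+s,r,1-s)\in\mathcal K$. The condition $A_{11}=A_{22}$ becomes
$$\operatorname{diag}(1+s,\ 1-s^2,\ 1-s)\in\mathcal K .\tag{7.1}$$
In words, the material must reach its largest friction angle when the intermediate principal stress is the *harmonic mean* of the other two. The Mohr–Coulomb cone satisfies (7.1), since it ignores the intermediate stress. Its usual smooth substitutes do not.

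**Corollary 7.4.** *Let $\mathcal K$ consist of $0$ and the positive definite matrices with $Q(A)\le\kappa$, where $Q$ and $\kappa$ are as in the table. Then there are two bounded stable pits whose union is not stable.*

| Criterion | $Q(A)$ | Range of $\kappa$ | $r_*$ |
|---|---|---|---|
| Drucker–Prager [5] | $\operatorname{tr}(A^2)/(\operatorname{tr}A)^2$ | $1/3<\kappa<1/2$ | $1+s^2$ |
| Matsuoka–Nakai [13] | $\operatorname{tr}A\cdot\operatorname{tr}(A^{-1})$ | $\kappa>9$ | $c$ |
| Lade–Duncan [11] | $(\operatorname{tr}A)^3/\det A$ | $\kappa>27$ | $1$ |

*Proof.* These cones are of type (H). Their convexity follows from that of the Euclidean norm, and from the concavity of $1/\operatorname{tr}(A^{-1})$ and $(\det A)^{1/3}$. At $\operatorname{diag}(1+s,r,1-s)$, the three functions $Q$ equal
$$\frac{2+2s^2+r^2}{(2+r)^2},\qquad(2+r)\Big(\frac2{c^2}+\frac1r\Big),\qquad\frac{(2+r)^3}{c^2r}.$$
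Each has a unique minimum over $r>0$, at the value $r_*$ in the table.

If $\operatorname{diag}(1+s,r,1-s)$ belonged to $\mathcal K$ for some $r\ne r_*$, then $\operatorname{diag}(1+s,r_*,1-s)$ would be interior to $\mathcal K$. This contradicts $\mathcal K\subset\mathcal C_\varphi$. So every limit state has $A_{22}=r_*>c^2=A_{11}$, and Proposition 7.3 applies. $\square$

Over the whole class (H), no fixed safety factor on the slope corrects the rule.

**Proposition 7.5.** *For every $\varepsilon\in(0,1)$ there is ground of type (H) with $m\ge1$ in which a conical heap standing on a level pit floor is unstable as soon as its slope exceeds $6\varepsilon$.*

*Proof.* Let
$$\mathcal K=\{A\in\mathcal C_\alpha:\ A_{11}+A_{22}\ge A_{33},\ \ |(A_{13},A_{23})|\le\varepsilon A_{33}\}.$$
The identity is an interior point. For $\alpha$ close to $\pi/2$, this cone contains $A_B(1,0)$ with $B=\operatorname{diag}(\varepsilon,1)$, so $m\ge1$.

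Consider a heap of base radius $R$ and height $T$, centered on $y=0$ and surrounded by a floor at height $z_0$. With $t=(z-z_0)_+$, take
$$v=\big(t^2y,\ \varepsilon Rt^2-t^3/3\big)$$
on the heap, and cut it off in the air so that it vanishes on the rest of the ground. For $A\in\mathcal K$ and $|y|\le R$,
$$A:\nabla v\ge\big(t^2-2\varepsilon Rt+2\varepsilon Rt-t^2\big)A_{33}=0 .$$
Stability therefore requires the mean of $v\cdot e$ over the heap to be non-negative. That mean is $\varepsilon RT^2/10-T^3/60$, so $T/R\le6\varepsilon$. $\square$

## 8. SOLVING THE STABLE PIT PROBLEM

We can now state the full result.

**Theorem 8.1.** *Let the ground be of type (L) with $\varphi\le45^\circ$, or of type (H). For every compact pit $E$ and every continuous $g$, problem (S) has a solution, and $\max(\mathrm S)\le\min(\mathrm K)$. The following are equivalent:*

1. *In case (L), the friction angle never decreases with depth. In case (H), some limit state has $A_{11}=A_{22}$.*
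2. *An excavation is stable if and only if it is a pit.*
3. *For all $E$ and $g$, the transportation problem (K) is a strong dual of (S), that is, $\max(\mathrm S)=\min(\mathrm K)$.*

*When they hold, (S) and (P) have the same solutions up to null sets. In case (H), they are also equivalent to each of the following:*

4. *There is a preorder on $\mathbb R^3_-$ such that an excavation is stable if and only if it is a pit for that preorder.*
5. *The union and the intersection of two bounded stable excavations are stable.*

*Proof.* The empty excavation is stable, with stress $|z|A$ for a suitable constant diagonal $A$. By Proposition 4.3, every stable $F\subset E$ is a pit $F_h$, and these functions $h$ are uniformly Lipschitz, with supports in a fixed compact set. Ascoli's theorem and Lemma 4.2 give a solution of (S). Moreover $\max(\mathrm S)\le\max(\mathrm P)=\min(\mathrm K)$.

Statement (1) implies (2) by Proposition 4.3, together with Proposition 6.2 in case (L) and Corollary 7.2 in case (H). In case (L), (2) implies (1) by Proposition 5.2.

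In case (H), (2) clearly implies (4). The pits of any preorder are closed under unions and intersections, and so are the sets $F_h$. Hence (4) implies (5). If (5) holds, Proposition 7.3 gives a limit state with $A_{22}\le A_{11}$ and another with $A_{22}\ge A_{11}$. A convex combination of the two satisfies (1).

If (2) holds, then (S) and (P) have the same feasible sets up to null sets. This gives (3) and the statement about solutions.

Suppose finally that (2) fails, so that some pit $F_h$ is unstable. Replace $k=\vartheta\circ h$ by $\max\{k,\min(0,|y|-L)\}$. By Lemma 4.2, the resulting bounded pit is still unstable for some large $L$. We may thus assume that $F_h$ lies in a compact pit $E$. For $g(y,z)=z-h(y)$, the pit $F_h$ is the only solution of (P) up to null sets. Since (S) attains its maximum, $\max(\mathrm S)<\max(\mathrm P)$, and (3) fails. $\square$

When the conditions of the theorem fail, a second transportation problem gives a stable design. In case (H), let $m_0$ be as in Corollary 7.2. In case (L), put $m_0(z)=\inf_{z'\le z}m(z')$, the limit slope of the weakest ground at or below $z$. Let $\Gamma_0$ be the preorder defined by $m_0$. Let $(\mathrm P_0)$ and $(\mathrm K_0)$ be the corresponding problems on the compact set $\{x:\Gamma_0(x)\subset E\}$.

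**Corollary 8.2.** *For ground of type (L) with $\varphi\le45^\circ$, or of type (H), the solutions of $(\mathrm P_0)$ are stable up to null sets, and*
$$\min(\mathrm K_0)\le\max(\mathrm S)\le\min(\mathrm K).$$

*Proof.* Every $\Gamma_0$-pit $F_h$ is stable, by Corollary 7.2, or by Proposition 6.2 applied to the weaker ground $m_0$. Now use the duality of [6] and Theorem 8.1. $\square$

Our results concern dry ground without cohesion, whose properties vary at most with depth. The bound of $45^\circ$ is used only in the construction of Section 6, and we do not know how far it can be raised. The next case to consider is that of inclined layers, for which the slope rule is no longer a vertical rescaling of a fixed cone.

## REFERENCES

[1] F. Alvarez, J. Amaya, A. Griewank and N. Strogies, A continuous framework for open pit mine planning. *Math. Methods Oper. Res.* **73** (2011) 29–54.

[2] M. Angelillo, E. Babilio, A. Fortunato, M. Lippiello and A. Montanino, Analytic solutions for the stress field in static sandpiles. *Mech. Mater.* **95** (2016) 192–203.

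[3] J.-P. Bouchaud, M.E. Cates and P. Claudin, Stress distribution in granular media and nonlinear wave equation. *J. Phys. I France* **5** (1995) 639–656.

[4] H. Brezis, On a characterization of flow-invariant sets. *Comm. Pure Appl. Math.* **23** (1970) 261–263.

[5] D.C. Drucker and W. Prager, Soil mechanics and plastic analysis or limit design. *Quart. Appl. Math.* **10** (1952) 157–165.

[6] I. Ekeland and M. Queyranne, Optimal pits and optimal transportation. *ESAIM: M2AN* **49** (2015) 1659–1670.

[7] L.C. Evans, *Partial Differential Equations*, 2nd edition. Vol. 19 of *Grad. Stud. Math.* AMS (2010).

[8] O. Farzaneh, F. Askari and N. Ganjian, Three-dimensional stability analysis of convex slopes in plan view. *J. Geotech. Geoenviron. Eng.* **134** (2008) 1192–1200.

[9] A. Huaman, Geotechnical design considerations for 'nose' geometries in pit design, in *SSIM 2023: Third International Slope Stability in Mining Conference*. Australian Centre for Geomechanics, Perth (2023) 201–214.

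[10] R. Khalokakaie, P.A. Dowd and R.J. Fowell, Lerchs–Grossmann algorithm with variable slope angles. *Mining Technology* **109** (2000) 77–85.

[11] P.V. Lade and J.M. Duncan, Elastoplastic stress-strain theory for cohesionless soil. *J. Geotech. Eng. Div. ASCE* **101** (1975) 1037–1053.

[12] G. Matheron, *Paramétrage de contours optimaux*. Note géostatistique 128, Fontainebleau (1975).

[13] H. Matsuoka and T. Nakai, Stress-deformation and strength characteristics of soil under three different principal stresses. *Proc. Japan Soc. Civil Eng.* **232** (1974) 59–70.

[14] L. Prigozhin, Variational model of sandpile growth. *European J. Appl. Math.* **7** (1996) 225–235.

[15] W.J.M. Rankine, On the stability of loose earth. *Philos. Trans. Roy. Soc. London* **147** (1857) 9–27.

[16] J. Salençon, *Yield Design*. ISTE–Wiley (2013).

[17] J.P. Wittmer, M.E. Cates and P. Claudin, Stress propagation and arching in static sandpiles. *J. Phys. I France* **7** (1997) 39–80.
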